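# Optimal regret for linear quadratic mean-field teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown linear quadratic (LQ) mean-field team with $|M|$ types and $n$ agents of each type. The existing guarantee is a Bayesian regret of $\tilde{\mathcal O}(|M|^{1.5}\sqrt T)$. We show that, for fixed agent dimensions, $T\gtrsim|M|^2$, and up to additive logarithmic terms, the minimax regret is of order
$$\Big(\sigma_w^2\frac{|M|}{\sqrt n}+\Big(\sigma_v^2+\frac{\sigma_w^2}{n}\Big)|M|^{1.5}+\sigma_0^2|M|^2\Big)\sqrt T .$$
Here $\sigma_w^2,\sigma_v^2,\sigma_0^2$ are the variances of the local, type-level and global noise. The upper bound holds at every parameter and is uniform in $n$ and the variances, although the noise covariance may degenerate. Without global noise, we also give one algorithm that adapts to the unknown structure of the coupling. For couplings of rank $r$, it replaces $|M|^{1.5}$ by $|M|\sqrt r$, which is optimal for all $r$ simultaneously.

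## 1 Introduction

LQ systems are the standard test case for learning in continuous control. With $d_x$ states and $d_u$ controls, Thompson sampling has Bayesian regret $\tilde{\mathcal O}(d_x^{0.5}(d_x+d_u)\sqrt T)$ (Ouyang et al., 2020). Certainty equivalence with random excitation attains the optimal leading term $d_u\sqrt{d_xT}$ up to logarithms (Simchowitz and Foster, 2020, building on Mania et al., 2019). Ziemann and Sandberg (2024) give instance-dependent lower bounds, and Liu (2026) determines when known structure changes the local rate in $T$.

For large systems, the dependence on size matters as much as the dependence on $T$. Gagrani et al. (2020) showed that their algorithm `TSDE-MF` for mean-field teams has Bayesian regret
$$\tilde{\mathcal O}\Big(\big[(\sigma_w^2/n+\sigma_v^2+\sigma_0^2)|M|^{1.5}+(1-1/n)\sigma_w^2|M|\big]\,d_x^{0.5}(d_x+d_u)\sqrt T\Big).\tag{1}$$
Sudhakara et al. (2021) extended the approach to networks and recovered the scaling $(1+1/n)\sqrt T$ for one type. Neither paper gives a lower bound for teams. The derivation of (1) also takes the mean-field noise covariance to be a multiple of the identity, which holds only if $|M|=1$ or $\sigma_0=0$.

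Other work exploits structure that is known in advance. Ibrahimi et al. (2012) obtain regret nearly linear in the dimension for systems of known sparsity, under incoherence and closed-loop identifiability conditions. Wang and Yang (2020) treat episodic systems whose dynamics lie in a subspace of known dimension. Lee, Rantzer and Matni (2024) use a given, possibly misspecified, linear model and tune the excitation to its dimension and error. Lee, Toso et al. (2024) obtain regret $\tilde{\mathcal O}(\sqrt{T/H})$ for $H$ uncoupled systems with a shared basis, under an identifiability condition.

Our first contribution is the optimal dependence on $n$, $|M|$, $T$ and each noise variance (Theorems 1 and 3). The second term of (1) improves by a factor $\sqrt n$, the $\sqrt T$ term loses its logarithms, and no prior is needed. The correct exponent for global noise turns out to be $2$.

Our second contribution is an oracle inequality over arbitrary finite families of models for the coupling (Theorem 2). It gives regret nearly linear in $|M|$ for low-rank or sparse couplings, with no knowledge of the structure and no identifiability condition. In linear bandits, the analogous adaptation is impossible in general (Zhu and Nowak, 2022).

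Several tools come from earlier work. Foster et al. (2019) guide exploration by estimating a loss faster than the underlying parameter, and Carpentier et al. (2015) use unbiased risk estimates to adapt to rank. Our sampler combines the nets of Birgé (2006) with the tempered posteriors of Zhang (2006). Our sensitivity bound uses the gradient domination argument of Fazel et al. (2018), and is in the spirit of the covariance-weighted bounds of Perdomo et al. (2021).

## 2 Background on mean-field teams

### 2.1 Mean-field teams model

**Dynamics and per-step cost:** We use the model for which (1) is stated. Each type $m\in M$ has a set $N^m$ of $n\ge2$ agents, with states in $\mathbb R^{d_x}$ and controls in $\mathbb R^{d_u}$. The vectors $\bar x_t$ and $\bar u_t$ stack the averages over each type. For $i\in N^m$,
$$x^i_{t+1}=A^mx^i_t+B^mu^i_t+D^m\bar x_t+E^m\bar u_t+w^i_t+v^m_t+v^0_t .$$
The noises and initial states are independent centered Gaussians. The three noises have known covariances $\sigma_w^2I$, $\sigma_v^2I$ and $\sigma_0^2I$, with $\sigma_w>0$. The cost at time $t$ is
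$$c_t=\bar x_t^\top\bar{\mathsf Q}\bar x_t+\bar u_t^\top\bar{\mathsf R}\bar u_t+\sum_{m\in M}\frac1n\sum_{i\in N^m}\big[(x_t^i)^\top\mathsf Q^mx^i_t+(u^i_t)^\top\mathsf R^mu^i_t\big].$$

**Performance criterion:** A policy may use the whole history and may randomize. If $J$ is the optimal average cost of the true system, the regret is $R(T)=\mathbb E\sum_{t\le T}c_t-TJ$. The parameters are held fixed in this expectation, so our upper bounds give Bayesian bounds for every prior on the parameter sets below.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm. Distances and inner products of matrices are Frobenius. Put
$$d=d_x+d_u,\qquad(\bar d_x,\bar d_u,\bar d)=|M|\,(d_x,d_u,d),\qquad\ell_T=\log(2\bar dT).$$

### 2.2 Planning solution for mean-field teams

We use the decomposition of Arabneydi and Mahajan (2016), in orthonormal coordinates. Let $D$ and $E$ have block rows $D^m$ and $E^m$. The *mean-field system* has state $\bar x_t$, control $\bar u_t$, and matrices $\bar A=\operatorname{diag}(A^m)+D$ and $\bar B=\operatorname{diag}(B^m)+E$. Its cost matrices are $\operatorname{diag}(\mathsf Q^m)+\bar{\mathsf Q}$ and $\operatorname{diag}(\mathsf R^m)+\bar{\mathsf R}$. Its noise covariance is
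$$\bar W=\bar\sigma^2I+\sigma_0^2\,\mathbf 1\mathbf 1^\top\otimes I_{d_x},\qquad\bar\sigma^2:=\sigma_v^2+\sigma_w^2/n .\tag{2}$$
Thus $d_x$ eigenvalues of $\bar W$ equal $\bar\sigma^2+|M|\sigma_0^2$, and the others equal $\bar\sigma^2$.

For each type, expand the agents' states and controls in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. This gives $n-1$ copies of a *relative system* with matrices $(A^m,B^m,\mathsf Q^m,\mathsf R^m)$ and noise covariance $\sigma_w^2I$.

All these *subsystems* have independent noises and freely chosen controls. In $c_t$, the mean-field system has weight $1$ and each relative copy has weight $1/n$. Hence
$$R(T)=\bar R(T)+\sum_{m\in M}\frac1n\sum_{i=1}^{n-1}\breve R^{i,m}(T),\tag{3}$$
where the terms on the right are the regrets of the subsystems.

For a subsystem with parameter $\theta=(A,B)$ and noise covariance $W$, let $S=S(\theta)$ be the Riccati solution. The optimal gain is $L=L(\theta)=-(\mathsf R+B^\top SB)^{-1}B^\top SA$, and the optimal cost is $\operatorname{Tr}(WS)$. With $F=A+BL$,
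$$S=\mathsf Q+L^\top\mathsf RL+F^\top SF,\qquad\mathsf RL+B^\top SF=0 .\tag{4}$$

## 3 Learning for mean-field teams

We assume that the following hold for known $b\ge1$ and $\delta\in(0,1)$.

**(A1)** The cost matrices of the subsystems have eigenvalues in $[1/b,b]$. Each agent's initial covariance is at most $b\sigma_w^2I$.

**(A2)** The parameter of each subsystem lies in a known compact set $\Theta$ of stabilizable pairs, on which $\|A\|,\|B\|,\|S\|,\|L\|\le b$.

**(A3)** For $(A,B)$ and $\phi$ in the same set $\Theta$, and all $j\ge0$, $\|(A+BL(\phi))^j\|\le b\delta^j$.

The assumptions behind (1) imply these for some $b$. Throughout, $C$ denotes a constant that depends only on $b$ and $\delta$.

**Episodes:** As in `TSDE-MF`, there is one mean-field actor and one relative actor per type. Each actor rescales its states and controls by a common factor so that $\|W\|=1$.

Let $\tau_1=\lceil\log(2b\bar d)/(1-\delta)\rceil$ and $\tau_k=2^{k-1}\tau_1$. Episode $k$ consists of three blocks of $2\tau_k$ steps. The second half of a block is its *window* $\mathcal I$. During episode $k$, an actor plays
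$$u_t=L(\theta_k)x_t+\xi_t,\qquad\xi_t\sim\mathcal N(0,\alpha I),$$
with fresh excitation for every step and copy. The *level* $\alpha\le1$ is fixed at the start of each block. A window yields the moment estimate
$$Y=\frac1{\alpha\tau_k}\sum_{t\in\mathcal I}x_{t+1}\xi_t^\top$$
of $B$. The initial value $\theta_1=(\hat A_1,\hat B_1)\in\Theta$ is arbitrary.

**Prior and posterior beliefs:** A *model* is a nonempty set of matrices of operator norm at most $2b$. It has *dimension at most* $\kappa\ge1$ if, for all $\epsilon>0$ and $y\ge1$, every $\epsilon$-separated subset has at most $e^{\kappa y^2}$ points in any ball of radius $y\epsilon$. A *dictionary* is a finite family of models $\mathcal S_j$ of dimensions at most $\kappa_j$, with $\sum_je^{-\kappa_j}\le1$.

Given a dictionary, an offset matrix $O$ and a number $\eta>0$, we sample as follows.

1. Put $\nu=\beta\eta/24$, where $\beta>0$ is a small constant depending only on $b$ and $\delta$.
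2. For each $j$, take a maximal $\sqrt{\kappa_j/\nu}$-separated subset of $\mathcal S_j$ and translate it by $O$. Each of these *candidates* has weight $\pi=e^{-2\kappa_j}$. One extra candidate of weight $1$ may be added.
3. Given data $(g_t,y_t)$, draw a candidate $X$ with probability proportional to
$$\pi(X)\exp\Big(-\beta\sum_t\|y_t-Xg_t\|^2\Big).$$

We apply this to the third window of an episode in two ways. The *input regression* uses $g_t=\xi_t$, $y_t=x_{t+1}$ and $\eta=\alpha\tau_k$. The *state regression* uses $g_t=x_t$, $y_t=x_{t+1}-\hat B_ku_t$ and $\eta=q\tau_k$, pooling the data of the actor's $q$ copies. Here $q=n-1$ for a relative actor and $q=1$ for the mean-field actor.

**The algorithms:** The two algorithms, `LS-MF` and `PS-MF`, have the same relative actors.

- **Relative actor $m$.** Use the level $\min\{1,\sqrt{d_x/(n\tau_k)}\}$. Average $Y$ from the third window over the copies, and project onto $\{\|B\|\le b\}$ to get $\hat B^m_{k+1}$. Draw $\hat A^m_{k+1}$ by the state regression, with $O=0$ and the single model $\{\|X\|\le2b\}$, for which $\kappa=2d_x^2$. Let $\theta_{k+1}$ be a nearest point of $\Theta$ to $(\hat A^m_{k+1},\hat B^m_{k+1})$.

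- **Mean-field actor of `LS-MF` (least squares).** Use the level $\min\{1,\|W\|_F/\sqrt{\tau_k}\}$. On the third window, put $g_t=(x_t,\xi_t)$ and $V=I+\sum_tg_tg_t^\top$. For $\phi=(A',B')$, let $X_\phi=[A'+B'L(\theta_k),\,B']$. Choose $\theta_{k+1}$ to minimize over $\phi\in\Theta$
$$\Big\|\sum_t(x_{t+1}-X_\phi g_t)g_t^\top V^{-1/2}\Big\|_\dagger,\qquad\|X\|_\dagger^2:=\|X\|^2+\frac{\|X\|_F^2}{\operatorname{Tr}W}.$$

- **Mean-field actor of `PS-MF` (posterior sampling).** Fix dictionaries $(\mathcal S_j,\kappa_j)$ for $E$ and $(\mathcal S'_j,\kappa'_j)$ for $D$.
  1. Run the first two blocks at level $\tau_k^{-1/2}$. From their moment estimates compute $\hat e_k=\langle Y_1-\hat B_k,\,Y_2-\hat B_k\rangle$.
  2. Run the third block at the level $\alpha_k$ obtained by rounding $\min\{1,\max\{\tau_k^{-1/2},\hat e_k/\bar d_u\}\}$ up to a power of two.
  3. Draw $\hat B_{k+1}$ by the input regression, with the dictionary for $E$, offset $\operatorname{diag}(\hat B^m_k)$, and extra candidate $\hat B_k$.
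  4. Draw $\hat A_{k+1}$ by the state regression, with the dictionary for $D$ and offset $\operatorname{diag}(\hat A^m_k)$.
  5. Let $\theta_{k+1}$ be a nearest point of $\Theta$ to $(\hat A_{k+1},\hat B_{k+1})$.

Ties are broken measurably. Neither algorithm needs to know $T$.

**Regret bounds:**

**Theorem 1.** *Under (A1)–(A3), for every parameter and every $T$, `LS-MF` satisfies*
$$R(T)\le C\Big(\sigma_w^2\frac{|M|}{\sqrt n}+\bar\sigma^2|M|^{1.5}+\sigma_0^2|M|^2\Big)d\sqrt{d_xT}+C\big(\sigma_w^2|M|+(\bar\sigma^2+\sigma_0^2)|M|^2\big)d_xd\,\ell_T .$$

**Theorem 2.** *Assume (A1)–(A3) and $\sigma_0=0$. For every parameter and every $T$, `PS-MF` satisfies*
$$R(T)\le C\sigma_w^2|M|\big(d_u\sqrt{d_xT/n}+d_x^2\ell_T\big)+C\bar\sigma^2(\mathcal E_T+\mathcal D_T),$$
*where*
$$\mathcal E_T=\min_j\Big\{T\operatorname{dist}^2(E,\mathcal S_j)+\sqrt{\bar d_u(\kappa_j+|M|d_xd_u)T}\Big\},$$
$$\mathcal D_T=\min_j\Big\{T\operatorname{dist}^2(D,\mathcal S'_j)+(\kappa'_j+|M|d_x^2)\ell_T\Big\}.$$

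When $|M|=1$, the noise $v^0$ can be merged into $v^1$. So Theorem 2 covers every case in which $\bar W$ is a multiple of the identity.

For matrices with $|M|\times|M|$ blocks of size $d_x\times d'$, the *standard dictionary* contains the following sets, each intersected with $\{\|X\|\le2b\}$.

- For each $r\ge1$, the matrices of rank at most $r$, with $\kappa=c_0r|M|(d_x+d')$.
- For each set of $s\ge1$ blocks, the matrices supported on it, with $\kappa=c_0s\big(d_xd'+\log(e|M|^2/s)\big)$.

Appendix A.1 shows that this is a dictionary for an absolute constant $c_0$. With this one choice, all of the following hold. In the last three, constants may depend on $d_x$ and $d_u$.

- **Arbitrary coupling.** The full-rank model gives $\mathcal E_T\le C|M|^{1.5}d_u\sqrt{d_xT}$ and $\mathcal D_T\le C\bar d_x^2\ell_T$. This replaces the factor $d_x+d_u$ of (1) by $d_u$.
- **Low rank.** If $D$ and $E$ have rank at most $r$, then $\mathcal E_T+\mathcal D_T=\mathcal O(|M|\sqrt{rT}+|M|r\ell_T)$.
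- **Sparse coupling.** If $D$ and $E$ each have at most $r|M|$ nonzero blocks, with $1\le r\le|M|$, the same bound holds with $r\log(e|M|/r)$ in place of $r$.
- **Bounded total influence.** Suppose the block norms in each block row and block column of $D$ and $E$ sum to at most $2b$. Keeping the $r$ largest blocks of each row leaves squared error $\mathcal O(|M|/r)$, and preserves the norm bound by Schur's test. The choice $r=\min\{|M|,\lceil T^{1/3}\rceil\}$ gives $\mathcal E_T+\mathcal D_T=\tilde{\mathcal O}(|M|T^{2/3})$.

For the lower bounds, let $\mathsf Q^m=\frac34I$, $\mathsf R^m=I$, $\bar{\mathsf Q}=0$, $\bar{\mathsf R}=0$, and let the initial state be zero. Let every parameter set be $\{(\frac12I,B):\|B\|\le\frac14\}$, so that $D=0$. Zero control has value matrix $I$, so $S\preceq I$ and $\|L\|\le\frac18$. Hence (A1)–(A3) hold with $b=\frac43$ and $\delta=\frac35$ in all dimensions.

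**Theorem 3.** *Let $\rho=3(\operatorname{Tr}\bar W+\sigma_w^2\bar d_x)$. There is an absolute constant $c>0$ such that, for every policy, each of the following bounds holds for some parameter in this family.*

1. *If $(n-1)T\ge d^2/d_x$, then $R(T)\ge c\,\sigma_w^2|M|d_u\sqrt{d_xT/n}-\rho$.*
2. *If $\lambda$ is an eigenvalue of $\bar W$ of multiplicity at least $r\ge1$ and $T\ge(r+\bar d_u)^2/r$, then $R(T)\ge c\,\lambda|M|d_u\sqrt{rT}-\rho$, with $\operatorname{rank}E\le r$.*
3. *If $\sigma_0=0$, $1\le r\le|M|$ and $T\ge rd^2/d_x$, then $R(T)\ge c\,\bar\sigma^2|M|d_u\sqrt{rd_xT}-\rho$, with at most $r|M|$ nonzero blocks in $E$.*

Combine part 1 with part 2 for each of the two eigenvalues in (2). For $T\ge|M|^2d^2/d_x$, every policy has worst-case regret at least
$$c'\Big(\sigma_w^2\frac{|M|}{\sqrt n}+\bar\sigma^2|M|^{1.5}+\sigma_0^2|M|^2\Big)d_u\sqrt{d_xT}-\rho ,$$
with $c'>0$ absolute. The $\sqrt T$ term of Theorem 1 is therefore optimal up to a constant and the factor $d/d_u$. In particular, when $\sigma_0>0$, no policy can satisfy (1) uniformly over priors with constants that depend only on $b$ and $\delta$.

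For arbitrary couplings, the $\sqrt T$ term of Theorem 2 is optimal in $d_x$ and $d_u$ as well. For fixed $d_x$ and $d_u$, the bound on $\mathcal E_T$ is optimal at every rank. It is within a factor $\sqrt{\log(e|M|/r)}$ of optimal at every sparsity level.

## 4 Regret analysis

We bound the terms of (3) separately. Consider a rescaled subsystem with true parameter $\theta=(A,B)$, $p$ states and $p'$ controls. Let $k(t)$ be the episode containing $t$, so that $\tau_{k(t)}\ge t/12$. Let $\alpha_k$ be the largest level used in episode $k$. Define
$$\Xi(\phi)=\sum_{i\ge0}\big\|(L(\phi)-L(\theta))(A+BL(\phi))^iW^{1/2}\big\|_F^2 .$$
The next five lemmas are proved in the appendix.

**Lemma 1.** *We have $\mathbb E\|x_t\|^2\le Cp$ for all $t$. The regret of the subsystem is at most*
$$Cp\,\ell_T+C\sum_{t\le T}\mathbb E\big[\Xi(\theta_{k(t)})+p'\alpha_{k(t)}\big].$$

**Lemma 2.** *Let $\phi=(A',B')\in\Theta$, and let $K=L(\psi)$ for some $\psi\in\Theta$. Put $\Delta_B=B-B'$, $F_K=A+BK$ and $\Delta=F_K-(A'+B'K)$.*

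1. *$\|L(\phi)-L(\theta)\|\le C(\|A-A'\|+\|B-B'\|)$, and the same holds with Frobenius norms. Moreover, $\Xi(\phi)\le C\min\{\operatorname{Tr}W,\|\phi-\theta\|_F^2\}$.*
2. *$\Xi(\phi)\le C\|\Delta_B\|_F^2+C\sum_{j\ge0}\|\Delta F_K^j\,[W^{1/2},B]\|_F^2$.*

Part 2 involves only directions that the noise or the control can reach. This is why Theorem 1 does not depend on the condition number of $\bar W$, which can grow with $n$.

**Lemma 3.** *Consider the mean-field actor of `LS-MF`. Use the notation of Lemma 2 with $\phi=\theta_{k+1}$ and $K=L(\theta_k)$, and put*
$$\Gamma=\sum_{j\ge0}F_K^j(W+\alpha_kBB^\top)(F_K^j)^\top .$$
*If $\tau_k\ge C\bar d\log(2\bar d)$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\bar d/\tau_k$ and*
$$\mathbb E\Big[\big\|[\Delta\Gamma^{1/2},\ \sqrt{\alpha_k}\,\Delta_B]\big\|_\dagger^2\,\mathbf 1_{\mathcal G}\Big]\le C\bar d/\tau_k .$$

For a block of episode $k$ that starts at time $t_0$, let $\mathbb E_0$ be expectation given the history at its start. Put
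$$h_t=(A+BL(\theta_k))^{t-t_0}x_{t_0},\qquad\zeta^2=1+\sum_{t\ge t_0+\tau_k}\|h_t\|^2 .$$
Since $b\delta^{\tau_k}\le1/(2\bar d)$, Lemma 1 gives $\mathbb E\zeta^2\le C$.

**Lemma 4.** *In a block of level $\alpha$, we have $\mathbb E_0Y=B$. For any matrix $U$ determined at the start of the block,*
$$\mathbb E_0\langle U,Y-B\rangle^2\le C\zeta^2\|U\|_F^2/(\alpha\tau_k).$$

**Lemma 5.** *Let $W=I$. Put $X_*=B$ for the input regression and $X_*=A+(B-\hat B_k)L(\theta_k)$ for the state regression. For every candidate $X^\circ$, the sample $\hat X$ satisfies*
$$\mathbb E_0\|\hat X-X_*\|_F^2\le C\|X^\circ-X_*\|_F^2+C\big(\log(1/\pi(X^\circ))+\zeta^2\big)/\eta ,$$
*where $\zeta^2$ is summed over the copies. In particular, for every model in the dictionary,*
$$\mathbb E_0\|\hat X-X_*\|_F^2\le C\operatorname{dist}^2(X_*-O,\mathcal S_j)+C(\kappa_j+\zeta^2)/\eta .$$

**The relative systems:** The copies are conditionally independent within a block. By Lemma 4, their average $Y$ has mean squared error at most $Cd_xd_u/((n-1)\alpha_k\tau_k)$. Projection does not increase the squared error, and caps it at $Cd_u$. Using the cap when $\alpha_k=1$, we get
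$$\mathbb E\|\hat B^m_k-B^m\|_F^2\le Cd_u\sqrt{d_x/(n\tau_k)},\qquad k\ge2.\tag{5}$$
In the state regression, $\|X_*-A^m\|_F\le b\|\hat B_k^m-B^m\|_F$. Lemma 5 therefore gives
$$\mathbb E\|\hat A^m_k-A^m\|_F^2\le Cd_u\sqrt{d_x/(n\tau_k)}+Cd_x^2/\tau_k,\qquad k\ge3.\tag{6}$$
Passing to a nearest point of $\Theta$ at most doubles the error. The first three episodes last at most $C\ell_T$ steps. Lemmas 1 and 2 now give, in the original units,
$$\breve R^{i,m}(T)\le C\sigma_w^2\big(d_u\sqrt{d_xT/n}+d_x^2\ell_T\big).\tag{7}$$

**Proof of Theorem 1.** After rescaling, $d_x$ eigenvalues of $W$ equal $1$ and the others equal $\mu=\bar\sigma^2/\|\bar W\|$. Thus
$$\max\{d_x,\ \mu\operatorname{Tr}W\}\le\|W\|_F^2\le\operatorname{Tr}W .$$
Take an episode to which Lemma 3 applies. Write $\tau=\tau_k$, $\eta=\alpha_k\tau$ and $\Xi=\Xi(\theta_{k+1})$.

*Case $\mu\le1/|M|$.* Here $\operatorname{Tr}W\le2d_x$. Since $\alpha_k\le1$, part 2 of Lemma 2 and Lemma 3 give
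$$\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le C\bar d\operatorname{Tr}W/\eta\le C\bar d\,\|W\|_F^2/\eta .$$

*Case $\mu>1/|M|$.* The matrix $W$ is at most $\mu I$ plus a projection of rank $d_x$. So part 1 of Lemma 2 gives
$$\Xi\le C\big(\mu\|\Delta\|_F^2+\mu\|\Delta_B\|_F^2+d_x\|\Delta_B\|^2+d_x\|\Delta\|^2\big).$$
Apply Lemma 3 to each term, using $\Gamma\succeq\mu I$ and $\|\Delta\|\le C$:
$$\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le C\Big(\frac{\bar d\operatorname{Tr}W}\tau+\frac{\bar d(\mu\operatorname{Tr}W+d_x)}\eta+d_x\min\Big\{1,\frac{\bar d|M|}\tau\Big\}\Big).$$
The last term is at most $d_x\sqrt{\bar d|M|/\tau}\le\bar d\|W\|_F/\sqrt\tau$.

The choice of level gives $\|W\|_F^2/\eta\le\|W\|_F/\sqrt\tau+\operatorname{Tr}W/\tau$. On $\mathcal G^c$ we use $\Xi\le C\operatorname{Tr}W$. In both cases, therefore,
$$\mathbb E\,\Xi\le C\bar d\big(\|W\|_F/\sqrt\tau+\operatorname{Tr}W/\tau\big).$$
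The episodes not covered by this bound contain at most $C\bar d\log(2\bar d)$ steps, each with $\Xi\le C\operatorname{Tr}W$. In every episode, $\bar d_u\alpha_k\le\bar d\|W\|_F/\sqrt{\tau_k}$. Applying Lemma 1 and undoing the rescaling,
$$\bar R(T)\le C\bar d\big(\|\bar W\|_F\sqrt T+\ell_T\operatorname{Tr}\bar W\big).$$
By (2), $\|\bar W\|_F\le\sqrt{d_x}(\bar\sigma^2|M|^{0.5}+\sigma_0^2|M|)$ and $\operatorname{Tr}\bar W=\bar d_x(\bar\sigma^2+\sigma_0^2)$. Substituting this bound and (7) in (3) proves the theorem. ∎

**Proof of Theorem 2.** Now $W=I$. Fix $j$, and put
$$e_k=\|\hat B_k-\bar B\|_F^2,\qquad f_k=\operatorname{dist}^2(E,\mathcal S_j)+\sqrt{\bar d_u(\kappa_j+|M|d_xd_u)/\tau_k}.$$
Note that $f_k\ge\bar d_u\sqrt{d_x/\tau_k}\ge\sqrt{\bar d_x\bar d_u/\tau_k}$.

*Step 1: the level tracks the error.* Write $\bar B-\hat B_k=\sqrt{e_k}\,U$ with $\|U\|_F=1$, and let $Z_i=Y_i-\bar B$. Expanding $\hat e_k$ and using $\sqrt{e_k}|z|\le e_k/4+z^2$ gives
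$$|\hat e_k-e_k|\le e_k/2+\omega_k,\qquad\omega_k:=\langle U,Z_1\rangle^2+\langle U,Z_2\rangle^2+|\langle Z_1,Z_2\rangle| .$$
In the first two blocks, $\alpha\tau_k=\sqrt{\tau_k}$. Lemma 4 gives $\mathbb E\langle U,Z_i\rangle^2\le C/\sqrt{\tau_k}$ and $\mathbb E\|Z_1\|_F^2\le C\bar d_x\bar d_u/\sqrt{\tau_k}$. The matrix $Z_1$ is determined at the start of the second block. Lemma 4 and the Cauchy–Schwarz inequality thus give
$$\mathbb E|\langle Z_1,Z_2\rangle|\le C\tau_k^{-1/4}\,\mathbb E[\zeta\|Z_1\|_F]\le C\sqrt{\bar d_x\bar d_u/\tau_k}.$$
Hence $\mathbb E\omega_k\le Cf_k$. Only the square root of the number of entries of $\bar B$ appears here, which is why adaptation has no cost in order.

If $\hat e_k\le\bar d_u$, then $\hat e_k\le\bar d_u\alpha_k$. Otherwise $\alpha_k=1$, and we can use $e_k\le C\bar d_u$. Therefore
$$e_k\le C\bar d_u\alpha_k+2\omega_k,\qquad\bar d_u\,\mathbb E\alpha_k\le C(\mathbb Ee_k+f_k).\tag{8}$$

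*Step 2: the next error is small.* Apply Lemma 5 once with the candidate $\hat B_k$ and once with the model $\mathcal S_j$. Since $\alpha_k\tau_k\ge\sqrt{\tau_k}$,
$$\mathbb E_0e_{k+1}\le C\Big[\operatorname{dist}^2(E,\mathcal S_j)+\sum_m\|\hat B^m_k-B^m\|_F^2+\frac{\zeta^2}{\sqrt{\tau_k}}+\min\Big\{e_k,\frac{\kappa_j}{\alpha_k\tau_k}\Big\}\Big].$$
By (8) and $\min\{y,z\}\le\sqrt{yz}$, the minimum is at most
$$2\omega_k+C\min\Big\{\bar d_u\alpha_k,\frac{\kappa_j}{\alpha_k\tau_k}\Big\}\le2\omega_k+C\sqrt{\bar d_u\kappa_j/\tau_k}.$$
This bound does not involve $e_k$, so constants do not accumulate across episodes. With (5), we obtain $\mathbb Ee_k\le Cf_k$ for $k\ge3$. By (8), also $\bar d_u\mathbb E\alpha_k\le Cf_k$ for $k\ge3$.

*Step 3: the state matrix.* In the state regression, $\|X_*-\bar A\|_F^2\le b^2e_k$. For every index $j'$ and $k\ge4$, Lemma 5 and (6) give
$$\mathbb E\|\hat A_k-\bar A\|_F^2\le C\big[f_k+\operatorname{dist}^2(D,\mathcal S'_{j'})+(\kappa'_{j'}+|M|d_x^2)/\tau_k\big].$$
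By Step 2 and Lemma 2, the same bound holds for $\mathbb E\,\Xi(\theta_k)$. For $k\le3$, use (8) and the bounds $\Xi(\theta_k),e_k\le C\bar d_x$.

Summing in Lemma 1 and minimizing over $j$ and $j'$ gives $\bar R(T)\le C\bar\sigma^2(\mathcal E_T+\mathcal D_T)$. Equations (3) and (7) finish the proof. ∎

## 5 Proof of the lower bounds

The following lemma is a matrix version of the small-$B$ example of Cassel et al. (2020). It is proved in Appendix B.

**Lemma 6.** *Consider $q$ copies of the system $x_{t+1}=\frac12x_t+Bu_t+w_t$, with $x_1=0$, independent $\mathcal N(0,I)$ noises, and cost $\frac34\|x_t\|^2+\|u_t\|^2$. Let $B$ be $p\times p'$, and suppose $pqT\ge(p+p')^2$. There is a prior on $\{\|B\|\le\frac14\}$ under which every randomized policy has total Bayesian regret at least $c\,p'\sqrt{pqT}-3pq$, with $c>0$ absolute.*

**Proof of Theorem 3.** In each part we split the team into components with independent parameters and noises. For any one component, the parameters and noises of the others can be treated as randomization of the policy. So Lemma 6 applies to each component separately.

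A component with $B=0$ and noise covariance $W$ has regret at least $-\frac43\operatorname{Tr}W$, by (11) in Appendix B. In each part, the negative terms add up to at most $\rho$.

1. Set $\bar B=0$, and draw the matrices $B^m$ independently. Apply Lemma 6 to each type with $(p,p',q)=(d_x,d_u,n-1)$, and multiply by $\sigma_w^2/n$.
2. Set $B^m=0$ and $E=\Pi B$, where $\Pi$ has $r$ orthonormal columns in the eigenspace of $\lambda$. The mean-field dynamics, state cost and noise split along the range of $\Pi$ and its orthogonal complement. Apply the lemma with $(r,\bar d_u,1)$, and multiply by $\lambda$.
3. Set $B^m=0$, and form $\lfloor|M|/r\rfloor\ge|M|/(2r)$ disjoint groups of $r$ types. Let $E$ have one independent diagonal block per group and vanish elsewhere. Apply the lemma to each group with $(rd_x,rd_u,1)$, and multiply by $\bar\sigma^2$.

In each case, some parameter has regret at least the prior average. ∎

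## 6 Conclusion

The regret of a mean-field team has three parts. The relative systems contribute $|M|/\sqrt n$, independent mean-field noise contributes $|M|^{1.5}$, and global noise contributes $|M|^2$. Without global noise, setting the excitation from an estimate of the current error lets one policy match the optimal order of the mean-field regret at every coupling rank.

**Limitations:** Our algorithms add excitation, and we make no claim that `TSDE-MF` attains these rates. The results are statistical: the nets used for sampling can be exponentially large, and we do not claim polynomial running time. Adaptation in the presence of global noise remains open, as does the factor $d/d_u$ in Theorem 1.

## A Appendix: Regret analysis

### A.1 Preliminary results

We use three standard facts (see Vershynin, 2018).

**(F1)** For a standard Gaussian vector $\gamma$, a symmetric matrix $G$, and $|\lambda|\|G\|\le\frac14$,
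$$\mathbb E\exp\big(\lambda(\gamma^\top G\gamma-\operatorname{Tr}G)\big)\le\exp(2\lambda^2\|G\|_F^2).$$

**(F2)** The unit sphere of $\mathbb R^k$ has a $\frac14$-net with at most $9^k$ points. The operator norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets. For a symmetric matrix, the quadratic form suffices.

**(F3)** A standard Gaussian $k\times l$ matrix satisfies $\mathbb E\|G\|\le\sqrt k+\sqrt l$ and $\mathbb E\|G\|^4\le C(k+l)^2$.

**The standard dictionary.** Consider an $\epsilon$-separated set in a ball of radius $y\epsilon$. If it lies in a $k$-dimensional subspace, comparing volumes bounds its size by $(1+2y)^k\le e^{2ky^2}$.

Suppose instead that it consists of $n_1\times n_2$ matrices of rank at most $r$. Subtracting one element gives matrices of rank at most $2r$ and Frobenius norm at most $2y\epsilon$. By Lemma 3.1 of Candès and Plan (2011), the matrices of rank at most $2r$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{2r(n_1+n_2+1)}$.

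Take $\varepsilon=1/(10y)$ and a radial grid of mesh $\epsilon/5$. This gives a cover of radius less than $\epsilon/2$. So the set has at most $(10y+1)(90y)^{2r(n_1+n_2+1)}\le e^{c_0r(n_1+n_2)y^2}$ points, for a large absolute $c_0$.

Finally, there are at most $(e|M|^2/s)^s$ supports of size $s$. Hence $\sum_je^{-\kappa_j}\le2\sum_{s\ge1}e^{-c_0s}\le1$.

### A.2 Proof of Lemma 1

Let episode $k$ start at $t_k$, and put $G=A+BL(\theta_k)$. Within the episode,
$$x_t=G^{t-t_k}x_{t_k}+\sum_{s=t_k}^{t-1}G^{t-1-s}(w_s+B\xi_s).\tag{9}$$
The summands are martingale differences. By (A3) and the choice of $\tau_1$, we have $\mathbb E\|x_{t_{k+1}}\|^2\le\frac14\mathbb E\|x_{t_k}\|^2+Cp$. Since $\mathbb E\|x_1\|^2\le bp$, this recursion and (9) give the state bound.

By (4), the cost at time $t$ equals
$$\operatorname{Tr}(WS)+x_t^\top Sx_t-\mathbb E[x_{t+1}^\top Sx_{t+1}\mid x_t,u_t]+(u_t-Lx_t)^\top(\mathsf R+B^\top SB)(u_t-Lx_t).\tag{10}$$
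So the regret is at most $Cp+C\sum_t\mathbb E\|u_t-Lx_t\|^2$. Substituting (9) in $u_t-Lx_t=(L(\theta_k)-L)x_t+\xi_t$ gives
$$\mathbb E\|u_t-Lx_t\|^2\le Cp\,\delta^{2(t-t_k)}+\mathbb E\,\Xi(\theta_k)+Cp'\,\mathbb E\alpha_k .$$
At most $C\ell_T$ episodes start by time $T$, and the claim follows. ∎

### A.3 Proof of Lemma 2

Let $S',L',F'$ be the quantities in (4) for $\phi$, and put $G=A+BL'$.

*Part 1.* By (4), $S=\mathsf Q+\tilde K^\top\mathsf RL+(A+B\tilde K)^\top SF$ for every matrix $\tilde K$. Take $\tilde K=L'$, and subtract the transpose of the corresponding identity for $\phi$ with $\tilde K=L$. This gives
$$S-S'=F'^\top(S-S')F+(G-F')^\top SF+F'^\top S'(F-A'-B'L).$$
In either norm, the last two terms are at most $C(\|A-A'\|+\|B-B'\|)$. Iterating and using (A3) gives the same bound for $S-S'$. The formula for the gain and (A1) then give it for $L-L'$. The bounds on $\Xi$ follow from (A2), (A3) and $W\preceq I$.

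*Part 2.* Put $\mathsf Q'=\mathsf Q+L'^\top\mathsf RL'$, $P=\sum_j(G^j)^\top\mathsf Q'G^j$ and $N=\mathsf RL'+B^\top PG$. Summing the noiseless form of (10) under the gain $L'$ shows that $\Xi(\phi)\le b\operatorname{Tr}(W(P-S))$.

For $x^+=Ax+Bu$, expanding around $u=L'x$ gives
$$x^\top\mathsf Qx+u^\top\mathsf Ru+(x^+)^\top Px^+-x^\top Px\ge2(u-L'x)^\top Nx+b^{-1}\|u-L'x\|^2\ge-b\|Nx\|^2 .$$
Summing this along the trajectories of the optimal gain $L$, we get
$$\Xi(\phi)\le b^2\sum_{i\ge0}\|NF^iW^{1/2}\|_F^2 .$$

Let $H=[W^{1/2},B]$ and $a_j=\|\Delta F_K^jH\|_F$. Define
$$\varepsilon^2=\|\Delta_B\|_F^2+\sum_ja_j^2,\qquad\tilde a_i=\delta^i\|\Delta_B\|_F+\sum_{j\le i}\delta^{i-j}a_j .$$
Young's convolution inequality gives $\sum_i\tilde a_i^2\le C\varepsilon^2$.

Since $F=F_K+B(L-K)$ and $G=F_K+B(L'-K)$, variation of constants gives
$$G^lF^iH=F_K^{i+l}H+\sum_{j<i+l}F_K^jB\,U_{i+l-1-j}.$$
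Here $U_s=(L-K)F^sH$ for $s<i$, and $U_s=(L'-K)G^{s-i}F^iH$ otherwise. In both cases $\|U_s\|\le C\delta^s$. Also $G-F'=\Delta+\Delta_B(L'-K)$. Hence
$$\|(G-F')G^lF^iH\|_F\le C\tilde a_{i+l}.$$
Combining this with $G^j-F'^j=\sum_{l<j}F'^{\,j-1-l}(G-F')G^l$, we obtain
$$\|G^jB-F'^jB'\|_F\le C\varepsilon,\qquad\|(G^{j+1}-F'^{\,j+1})F^iW^{1/2}\|_F\le C\sum_{l\le j}\delta^{j-l}\tilde a_{i+l}.$$

By (4) for $\phi$, we have $\mathsf RL'=-B'^\top S'F'$ and $S'=\sum_j(F'^j)^\top\mathsf Q'F'^j$. Therefore
$$N=\sum_{j\ge0}(G^jB-F'^jB')^\top\mathsf Q'G^{j+1}+\sum_{j\ge0}(F'^jB')^\top\mathsf Q'(G^{j+1}-F'^{\,j+1}).$$
It follows that $\|NF^iW^{1/2}\|_F\le C\delta^i\varepsilon+C\sum_l\delta^l\tilde a_{i+l}$. The squares of the right side sum to at most $C\varepsilon^2$. ∎

### A.4 Proof of Lemma 3

Write $\tau=\tau_k$, and condition on the start of the third block. The process $g_t^0=(x_t-h_t,\xi_t)$ is centered Gaussian. Put
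$$V^0=I+\sum_{t\in\mathcal I}g^0_t(g_t^0)^\top,\qquad\bar V=\mathbb E_0V^0,\qquad\Sigma=\operatorname{diag}(\Gamma,\alpha_kI).$$
For $t\in\mathcal I$, the covariance of $g_t^0$ lies between $\Sigma-C\delta^{2\tau}I$ and $\Sigma$. Since $\tau\delta^{2\tau}\le C$, we have $\tau\Sigma\preceq C\bar V$.

*The event $\mathcal G$.* For a unit vector $a$, let $\mathsf K$ be the covariance matrix of $(a^\top\bar V^{-1/2}g_t^0)_{t\in\mathcal I}$. Then $\operatorname{Tr}\mathsf K\le1$ and $|\mathsf K_{st}|\le C\min\{1/\tau,\delta^{|s-t|}\}$. Summing along rows,
$$\|\mathsf K\|_F^2\le\|\mathsf K\|\le C\log(2\tau)/\tau .$$
By (F1), the quantity $|a^\top\bar V^{-1/2}(V^0-\bar V)\bar V^{-1/2}a|$ exceeds $\frac14$ with probability at most $2e^{-\tau/(C\log2\tau)}$. By (F2) and the assumption on $\tau$, we get $\frac12\bar V\preceq V^0\preceq\frac32\bar V$ except with probability $C/\tau$.

Let $\mathcal G$ be the event that this holds and that $\sum_{t\in\mathcal I}\|h_t\|^2\le\frac1{16}$. By Markov's inequality and Lemma 1, the second condition fails with probability at most $C\delta^{2\tau}\bar d\le C\bar d/\tau$. On $\mathcal G$, the triangle inequality gives $\frac15\bar V\preceq V\preceq3\bar V$.

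*The noise term.* Let $Z=\sum_{t\in\mathcal I}w_tg_t^\top\bar V^{-1/2}$. For unit vectors $a$ and $a'$, the sum $a'^\top Za$ has conditionally Gaussian martingale increments. On $\mathcal G$, their total conditional variance is at most $3a'^\top Wa'$. The exponential supermartingale then gives
$$\mathbb P_0\big(\{|a'^\top Za|>y\}\cap\mathcal G\big)\le2\exp\big(-y^2/(6a'^\top Wa')\big).$$
Summing over coordinates gives $\mathbb E[\|Z\|_F^2\mathbf 1_{\mathcal G}]\le C\bar d\operatorname{Tr}W$. Using (F2) gives $\mathbb E[\|Z\|^2\mathbf 1_{\mathcal G}]\le C\bar d$.

*The estimate.* Let $\mathcal R(\phi)$ be the matrix whose norm the actor minimizes, and put $X=[\Delta,\Delta_B]$. Then
$$\mathcal R(\theta_{k+1})-\mathcal R(\theta)=XV^{1/2}-XV^{-1/2}.$$
Also $\|X\|_\dagger^2\le C\bar d$, because $\operatorname{Tr}W\ge1$. By the optimality of $\theta_{k+1}$, on $\mathcal G$,
$$\sqrt\tau\,\|X\Sigma^{1/2}\|_\dagger\le C\|XV^{1/2}\|_\dagger\le C\big(\|\mathcal R(\theta)\|_\dagger+\|X\|_\dagger\big)\le C\big(\|Z\|_\dagger+\bar d^{1/2}\big).$$
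Squaring and taking expectations proves the lemma. ∎

### A.5 Proof of Lemma 4

With $G=A+BL(\theta_k)$,
$$\alpha\tau_k\langle U,Y-B\rangle=\sum_{t\in\mathcal I}\big[(Gx_t+w_t)^\top U\xi_t+\langle B^\top U,\xi_t\xi_t^\top-\alpha I\rangle\big].$$
The summands are martingale differences. Given the start of the block, $x_t$ has mean $h_t$ and covariance at most $CI$. Each summand therefore has second moment at most
$$\alpha\,\mathbb E_0\|U^\top(Gx_t+w_t)\|^2+2\alpha^2\|B^\top U\|_F^2\le C\alpha\zeta^2\|U\|_F^2 .$$
Sum over $t$ and divide by $(\alpha\tau_k)^2$. ∎

### A.6 Proof of Lemma 5

In the input regression, write $y_t=X_*g_t+\epsilon_t+h_{t+1}$ with $\epsilon_t=(A+BL(\theta_k))(x_t-h_t)+w_t$. In the state regression, write $y_t=X_*g_t+\epsilon_t$ with $\epsilon_t=(B-\hat B_k)\xi_t+w_t$.

For a candidate $X$, put $U=X-X_*$. By construction, $\|U\|\le C$. Define
$$\mathcal V=\sum_t\|Ug_t\|^2,\qquad\mathcal H=\sum_t\langle Ug_t,\epsilon_t\rangle,\qquad\Lambda(X)=\beta\sum_t\big(\|y_t-Xg_t\|^2-\|y_t-X_*g_t\|^2\big).$$
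Since $2\langle Ug,h\rangle\le\frac12\|Ug\|^2+2\|h\|^2$, in both regressions
$$\Lambda(X)\ge\beta(\mathcal V/2-2\mathcal H)-2\beta\zeta^2 .$$
The cross terms in $\Lambda$ have mean zero, so
$$\mathbb E_0\Lambda(X)=\beta\,\mathbb E_0\mathcal V\le C(\eta\|U\|_F^2+\zeta^2).$$

*The Laplace transform of $\mathcal V$.* Let $g$ be Gaussian with any mean and covariance at least $sI$, where $s\le1$. If $\lambda>0$ and $2\lambda\|U\|^2\le1$, then
$$\mathbb Ee^{-\lambda\|Ug\|^2}\le\det(I+2\lambda sUU^\top)^{-1/2}\le e^{-\lambda s\|U\|_F^2/2}.$$
Apply this successively to the regressors. Given the earlier ones, $\xi_t$ has covariance $\alpha I$, and $x_t$ has covariance at least $W=I$. We get $\mathbb E_0e^{-\lambda\mathcal V}\le e^{-\lambda\eta\|U\|_F^2/2}$.

*The input regression.* Stack the standardized noises and excitations of the block into a standard Gaussian vector $\gamma$. Then $(U\xi_t)_{t\in\mathcal I}=P_1\gamma$, with $\|P_1\|\le C$ and $\|P_1\|_F^2=\eta\|U\|_F^2$. Also $(\epsilon_t)_{t\in\mathcal I}=P_2\gamma$, with $\|P_2\|\le C$ by (A3).

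The form $\mathcal H=\gamma^\top P_1^\top P_2\gamma$ is centered, because $\xi_t$ is independent of $\epsilon_t$. For small $\beta$, the Cauchy–Schwarz inequality and (F1) give
$$\mathbb E_0e^{-\beta\mathcal V/2+2\beta\mathcal H}\le\big(\mathbb E_0e^{-\beta\mathcal V}\,\mathbb E_0e^{4\beta\mathcal H}\big)^{1/2}\le e^{(-\beta/4+C\beta^2)\eta\|U\|_F^2}\le e^{-\beta\eta\|U\|_F^2/8}.$$

*The state regression.* Given the history up to $x_t$, the vector $\epsilon_t$ is centered Gaussian with covariance at most $C_1I$, where $C_1$ depends only on $b$. Hence $\mathbb E_0e^{4\beta\mathcal H-8C_1\beta^2\mathcal V}\le1$. For small $\beta$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0e^{-\beta\mathcal V/2+2\beta\mathcal H}\le\big(\mathbb E_0e^{-(\beta-8C_1\beta^2)\mathcal V}\big)^{1/2}\le e^{-\beta\eta\|U\|_F^2/8}.$$

In both regressions, therefore,
$$\mathbb E_0e^{-\Lambda(X)}\le\exp\big(2\beta\zeta^2-3\nu\|X-X_*\|_F^2\big).$$

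*The posterior.* Group the candidates from model $j$ into the shells $i-1\le\nu\|X-X_*\|_F^2/\kappa_j<i$. Shell $i$ has at most $e^{\kappa_ji}$ points. Counting the extra candidate as well,
$$\sum_X\pi(X)e^{-2\nu\|X-X_*\|_F^2}\le1+\sum_je^{-2\kappa_j}\sum_{i\ge1}e^{\kappa_ji-2\kappa_j(i-1)}\le1+2\sum_je^{-\kappa_j}\le3 .$$
The sampling probabilities are proportional to $\pi(X)e^{-\Lambda(X)}$. Their normalizer is at least $\pi(X^\circ)e^{-\Lambda(X^\circ)}$. Apply Jensen's inequality first over the draw and then over the data:
$$\begin{aligned}\nu\,\mathbb E_0\|\hat X-X_*\|_F^2&\le\log\sum_X\pi(X)e^{\nu\|X-X_*\|_F^2}\,\mathbb E_0e^{-\Lambda(X)}+\log\frac1{\pi(X^\circ)}+\mathbb E_0\Lambda(X^\circ)\\&\le C\zeta^2+\log\frac1{\pi(X^\circ)}+C\eta\|X^\circ-X_*\|_F^2 .\end{aligned}$$
Dividing by $\nu$ proves the first claim. For the second, maximality of the net gives a candidate from model $j$ within $\operatorname{dist}(X_*-O,\mathcal S_j)+\sqrt{\kappa_j/\nu}$ of $X_*$. ∎

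## B Appendix: Proof of Lemma 6

All constants in this section are absolute.

*The prior.* Let $\epsilon^2=\gamma/\sqrt{pqT}$ for a small constant $\gamma>0$. Let $B=\epsilon G$, where $G$ is a standard Gaussian matrix conditioned on $\|G\|\le12(\sqrt p+\sqrt{p'})$. Then $\|B\|^2\le288\gamma\le\frac1{16}$ and $\|B\|_F^2\le576\,\epsilon^2pp'$.

By (F3), the conditioning removes an event of probability at most $\frac1{12}$. Before conditioning, $\mathbb E\|G\|_F^4\le3(pp')^2$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\|B\|_F^2\ge\frac12\epsilon^2pp'$. Put
$$\mathcal V=qT\epsilon^2pp'=\gamma p'\sqrt{pqT}.$$

*The optimal cost.* Since $S\preceq I$, monotonicity of the Riccati map gives
$$S\preceq\tfrac34I+\tfrac14(I+BB^\top)^{-1}\preceq I-\tfrac15BB^\top .$$
So the benchmark satisfies $qT\,\mathbb E\operatorname{Tr}S\le pqT-\mathcal V/10$.

*The cost of a policy.* For one copy with noise covariance $W$, expanding $\|x_{t+1}\|^2$ and summing gives
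$$\mathbb E\sum_{t\le T}\big(\tfrac34\|x_t\|^2+\|u_t\|^2\big)=T\operatorname{Tr}W-\mathbb E\|x_{T+1}\|^2+\mathbb E\sum_{t\le T}\big(\|u_t\|^2+\|Bu_t\|^2+x_t^\top Bu_t\big).\tag{11}$$
Let the columns of $X$ and $U$ be the states and controls of all copies up to time $T$. Put $\mathcal U=\mathbb E\|U\|_F^2$. We may assume that $\mathcal U$ is finite, since otherwise the regret is infinite.

Split $X=X^0+X^1$ into the responses to the noise and to the controls. Then $\|X^1\|_F\le2\|BU\|_F\le\frac12\|U\|_F$. The same split at time $T+1$ bounds the sum of $\mathbb E\|x_{T+1}\|^2$ over the copies by $3pq+\mathcal U/6$.

Let $\hat B$ be the posterior mean of $B$ given the whole history, including the policy's randomization. Then $\mathbb E\langle X,BU\rangle=\mathbb E\langle X,\hat BU\rangle$ and $|\langle X^1,\hat BU\rangle|\le\frac18\|U\|_F^2$. By (11), the total regret is at least
$$\frac{\mathcal U}2+\frac{\mathcal V}{10}-3pq-\mathbb E\big[\|X^0\|\,\|\hat B\|_F\|U\|_F\big].\tag{12}$$

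*The information about $B$.* We use the following case of the inequality of Brascamp and Lieb (1976). A density that is proportional to $e^{-\|B\|_F^2/(2\epsilon^2)}$ times a log-concave function has covariance at most $\epsilon^2I$. This applies to the prior, to its exponential tilts, and to every posterior.

Let $\hat B_t$ be the posterior mean at time $t$. By the chain rule, the mutual information between $B$ and the history is at most
$$\frac12\sum\mathbb E\|(B-\hat B_t)u_t\|^2\le\frac12p\epsilon^2\mathcal U ,$$
where the sum runs over times and copies.

The prior is centered, so the covariance bound for its tilts gives $\log\mathbb Ee^{\langle Z,B\rangle}\le\epsilon^2\|Z\|_F^2/2$ for every matrix $Z$. The variational formula for relative entropy then gives $\|\hat B\|_F^2\le2\epsilon^2\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$. Taking expectations, and using the bound on $\|B\|_F$,
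$$\mathbb E\|\hat B\|_F^2\le p\epsilon^4\mathcal U,\qquad\mathbb E\|\hat B\|_F^4\le576\,\epsilon^2pp'\cdot p\epsilon^4\mathcal U .$$

*Combining the bounds.* The matrix $X^0$ is a standard Gaussian $p\times qT$ matrix multiplied by a matrix of norm at most $2$. The hypothesis implies $qT\ge p$, so (F3) gives $\mathbb E\|X^0\|^4\le C(qT)^2$.

By Hölder's inequality and $pqT\epsilon^4=\gamma^2$, the expectation in (12) is at most
$$C\sqrt{qT}\,\big(\epsilon^2pp'\cdot p\epsilon^4\mathcal U\big)^{1/4}\mathcal U^{1/2}=C\sqrt\gamma\,\mathcal V^{1/4}\mathcal U^{3/4}\le C\sqrt\gamma\,(\mathcal U+\mathcal V).$$
For $\gamma$ small enough, (12) is at least $\mathcal V/20-3pq$. ∎
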